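\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ebar}{\overline{\varepsilon}}
\newcommand{\Ybar}{\overline{Y}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Limit Theorem for Additive Monotone Models under the Fixed Lattice Design}
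\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren (2026) found the joint pointwise limit of the least squares estimators (LSEs) in an additive monotone model on a fixed lattice. The components are asymptotically independent. Each has a Chernoff, random-walk or Gaussian limit according as the number of levels of its covariate grows faster than, like, or more slowly than $n^{1/3}$. We prove this theorem, under the same assumptions, in two steps. First, the partial sums of the errors, ordered along each coordinate in turn, converge to independent Brownian motions in a weighted supremum norm. Second, a deterministic convexity argument passes to the limit in the minimizers that characterize the LSE. The three laws come from minimizing a Brownian motion with parabolic drift over $\R$, over $\Z$ and over $\{-1,0\}$. No preliminary rate, localized estimator or small-deviation bound is needed. The same two steps give Ren's pivotal limit theorem.
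\end{abstract}

\noindent\textbf{Keywords:} additive model, isotonic regression, lattice design, switch relation, invariance principle, asymptotic independence.

\section{Introduction}
Additivity and monotonicity are two common ways of restricting a multivariate regression function. The first reduces the problem to functions of one variable, and the second allows these functions to be fitted by least squares without a bandwidth. Together they give the model
\begin{equation}\label{model}
Y_i=\mu^*+\sum_{j=1}^d f_j^*(x_{i,j})+\veps_i,\qquad i=1,\dots,n.
\end{equation}
Here each $f_j^*:[0,1]\to\R$ is nondecreasing and \emph{centered}, meaning that $\sum_i f_j^*(x_{i,j})=0$. The $\veps_i$ are independent draws from one law with mean $0$ and variance $\sigma^2<\infty$. We take $\sigma>0$, since otherwise the fit is exact. The LSE $(\widehat\mu,\fhat_1,\dots,\fhat_d)$ minimizes
\begin{equation}\label{lse}
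\sum_{i=1}^n\Big(Y_i-\mu-\sum_{j=1}^d f_j(x_{i,j})\Big)^2
\end{equation}
over real $\mu$ and centered nondecreasing $f_1,\dots,f_d$. For lattice designs, \citet[Theorem~2.2]{ren} obtained the joint limit law of the $d$ fitted components at an interior point. This paper gives a simpler proof of that theorem.

\subsection{Related work}
Model \eqref{model} is due to \citet{bacchetti}, and \citet{mammen} studied it under random designs. On a lattice, the LSE splits into $d$ univariate isotonic regressions \citep[Lemma~3.1]{gs}. Like Ren, we start from this fact. Pointwise limits of isotonic estimators go back to \citet{rao} and \citet{brunk}; see \citet{durot} for a survey and \citet{mallick} for triangular arrays. A transition at grid size $n^{1/3}$ was found for grouped density data by \citet{zkw} and for current status data by \citet{tbk}, who handle the three regimes by separate arguments.

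The only proof of the joint theorem that we know is Ren's. It establishes the rate of convergence, localizes the min--max formula, and derives the three marginal limits separately, using a functional limit theorem for arrays of strip sums in the Chernoff regime. For independence, it localizes again by a small-deviation bound, builds modified estimators from which the shared observations are deleted, and compares characteristic functions.

Our tools are all known. The switch between an isotonic estimator and a minimizer is due to \citet{groeneboom}. The invariance principle on an unbounded interval with a linear weight goes back to \citet{muller}. Our deterministic step is a pathwise form of the argmax theorem \citep{kp} with varying domains; compare \citet[Corollary~5.58]{vdv} and \citet{cox}. Asymptotic independence of isotonic estimators is also deduced from joint convergence of local processes by \citet{westling}, whose processes use disjoint observations. For random designs with pairwise independent covariates, \citet{jirak} show that smooth additive regression is asymptotically equivalent to observing independent Gaussian processes.

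\subsection{Our contributions}
The theorems below are Ren's, and our contribution is their proof. We take the limit of the noise before treating the estimator. This simplifies the argument in three ways.

First, we measure time by counting individual observations. The noise is then an ordinary i.i.d.\ random walk in every regime, and the design only determines the grid on which the walk is read. So no limit theorem for strip sums is needed, and one convergence argument covers all three regimes.

Second, we prove independence for these walks. They are linear in the errors, so it suffices to count the points common to two strips. This replaces the small-deviation bound, the modified estimators and the comparison of characteristic functions.

Third, convergence in the weighted norm bounds the noise by a multiple of $|s|$ for all $|s|\ge1$. The drift is convex, so once it exceeds this bound it stays above it. This observation replaces the rate theorem and the localization of both the estimator and its limit.

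Section~\ref{sec-limit} states the main theorem, Section~\ref{sec-inf} states the pivotal limit, and Section~\ref{sec-disc} comments on the assumptions. The two theorems are proved in Appendices~\ref{app-main} and~\ref{app-pivot}, with one technical lemma each in Appendix~\ref{app-tech}. No result of \citet{ren} is used.

\subsection{Notation}
Weak convergence is written $\rightsquigarrow$, and $W$ is a standard two-sided Brownian motion with $W(0)=0$. Let $\calB$ be the space of continuous $z:\R\to\R$ such that $z(s)/s\to0$ as $|s|\to\infty$, with norm
\[
\|z\|=\sup_{s\in\R}\frac{|z(s)|}{1+|s|}.
\]
It is isometric to $C_0(\R)$. Hence it is a separable Banach space, and a law on it is determined by its finite-dimensional distributions.

\section{Limiting distributions under the fixed lattice design}\label{sec-limit}
Fix $x_0\in(0,1)^d$. The two assumptions are those of \citet{ren}.

\begin{assumption}\label{as-smooth}
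Each $f_j^*$ is nondecreasing and has a derivative $a_j>0$ at $x_{0,j}$.
\end{assumption}

\begin{assumption}\label{as-design}
The $n$ design points form the lattice $\prod_{j=1}^d\calX_j$, where $\calX_j=\{1/n_j,2/n_j,\dots,1\}$, and $x_0$ is one of them. As $n\to\infty$, we have $n_j=n^{\beta_j}$ for fixed $\beta_j\in(0,1)$ with sum $1$.
\end{assumption}

\begin{remark}
Centering may shift $f_j^*$ by a constant that depends on $n$. This is allowed, because only differences of values of $f_j^*$ enter the limiting argument.
\end{remark}

Put $w_{n,j}=\min\{n^{-1/3},n^{-(1-\beta_j)/2}\}$. Let $\mathbb C$ be the minimizer of $W(h)+h^2$, which is almost surely unique \citep[Lemma~2.6]{kp}. For $a>0$, let
\begin{equation}\label{G}
\mathbb G_a=\inf_{r\in\Z_{\ge0}}\ \sup_{\ell\in\Z_{\ge1}}
\left\{\frac{\sigma W(r)-\sigma W(-\ell)}{r+\ell}+\frac{a(r-\ell+1)}2\right\}.
\end{equation}
This is the left slope at $0$ of the greatest convex minorant of the drifted Gaussian random walk $\sigma W(k)+ak(k+1)/2$, $k\in\Z$. The limit laws are those of
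\[
\mathbb D_{\beta,a}=
\begin{cases}
(4\sigma^2a)^{1/3}\,\mathbb C,&\beta>1/3,\\
\mathbb G_a,&\beta=1/3,\\
\sigma W(1),&\beta<1/3.
\end{cases}
\]

\begin{theorem}[Ren's Theorem 2.2]\label{thm-main}
Under Assumptions~\ref{as-smooth} and~\ref{as-design},
\[
\Big(w_{n,j}^{-1}\big\{\fhat_j(x_{0,j})-f_j^*(x_{0,j})\big\}\Big)_{j=1}^d
\rightsquigarrow(D_1,\dots,D_d),
\]
where the $D_j$ are independent and $D_j$ has the law of $\mathbb D_{\beta_j,a_j}$.
\end{theorem}

\section{Statistical inference}\label{sec-inf}
Take the longest run of consecutive points of $\calX_j$ that contains $x_{0,j}$ and on which $\fhat_j$ is constant. Let $\widehat n_j$ count the observations whose $j$th coordinate lies in this run. The idea of normalizing by such a count is due to \citet{deng}. Define
\begin{equation}\label{L}
\mathbb L=\sqrt{g^*+h^*}\ \min_{g\ge0}\sup_{h>0}\left\{\frac{W(g)-W(-h)}{g+h}+g-h\right\},
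\end{equation}
where $g^*$ attains the minimum and $h^*$ attains the supremum at $g=g^*$. Appendix~\ref{app-pivot} shows along the way that both exist and are unique almost surely.

\begin{theorem}[Ren's Theorem 3.1]\label{thm-pivot}
Under Assumptions~\ref{as-smooth} and~\ref{as-design}, if $\beta_j>1/3$, then
\[
\sqrt{\widehat n_j}\,\big\{\fhat_j(x_{0,j})-f_j^*(x_{0,j})\big\}\rightsquigarrow\sigma\mathbb L.
\]
\end{theorem}

The limit is free of $a_j$, so a confidence interval for $f_j^*(x_{0,j})$ requires only a consistent estimate of $\sigma$ and a quantile of $|\mathbb L|$.

\section{Discussion}\label{sec-disc}
The proofs use the exponents only through $w_{n,j}\to0$, $nw_{n,j}^2\to\infty$ and the behavior of the two numbers in \eqref{scales}. Exact powers are therefore unnecessary. If every $n_j\to\infty$, the conditions $\beta_j>1/3$ and $\beta_j<1/3$ can be replaced by $n_j^3/n\to\infty$ and $n_j^3/n\to0$, with $w_{n,j}=\min\{n^{-1/3},(n_j/n)^{1/2}\}$.

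The product structure is used twice: to reduce to univariate problems, and to count the points common to two strips. The reduction fails for a general design, so our argument does not address the random-design problem raised by \citet{ren}.

\appendix

\section{Proof of Theorem \ref{thm-main}}\label{app-main}
We use the theorems of Prokhorov and Donsker, Doob's inequality, and the following three textbook facts.
\begin{itemize}
\item[(F1)] The isotonic regression of a finite sequence is the sequence of slopes of the greatest convex minorant of its cumulative sums \citep[Theorem~1.2.1]{rwd}. In particular, it preserves the sum and commutes with increasing affine maps of the data.
\item[(F2)] (Lindeberg.) If $\max_i|\alpha_{n,i}|\to0$ and $\sum_i\alpha_{n,i}^2\to\tau^2$, then $\sum_i\alpha_{n,i}\veps_i\rightsquigarrow\mathcal N(0,\sigma^2\tau^2)$.
\item[(F3)] (Skorokhod.) Weakly convergent laws on a separable metric space can be realized by almost surely convergent random elements \citep[Theorem~6.7]{bill}.
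\end{itemize}

When only one coordinate $j$ is involved, we drop that index. Write $w=w_{n,j}$, $a=a_j$, $N=n/n_j$, and
\begin{equation}\label{scales}
\delta_n=Nw^2,\qquad \lambda_n=(nw^3)^{-1}.
\end{equation}
In every regime $w\to0$, $nw^2\to\infty$ and $\delta_n\le1\le\lambda_n$. The following table evaluates \eqref{scales} and defines a number $\delta$ and a set $\Gamma$.
\[
\begin{array}{c|cc|cc}
 &\delta_n&\lambda_n&\delta&\Gamma\\ \hline
\beta_j>1/3&\to0&1&0&\R\\
\beta_j=1/3&1&1&1&\Z\\
\beta_j<1/3&1&\to\infty&1&\{-1,0\}
\end{array}
\]

\subsection{Reduction to a minimization problem}\label{sec-reduce}
Let $\Ybar$ and $\ebar$ be the overall means of the responses and errors, and let $\Ybar^{(j)}_x$ be the mean response on $\{i:x_{i,j}=x\}$. On a product design, constants and centered functions of different coordinates are mutually orthogonal in $\R^n$. So, up to a term depending only on the data, \eqref{lse} equals
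\[
n(\Ybar-\mu)^2+\sum_{j=1}^d\frac n{n_j}\sum_{x\in\calX_j}\big(\Ybar^{(j)}_x-\Ybar-f_j(x)\big)^2 .
\]
Hence $\fhat_j$ is the isotonic regression of $(\Ybar^{(j)}_x-\Ybar)_x$, which is centered by (F1).

Call $\{i:x_{i,j}=x_{0,j}+k/n_j\}$ the $k$th \emph{strip}. It has $N$ elements; let $\ebar_k$ be its mean error. The other components average to zero on it, so $\Ybar^{(j)}_x-\Ybar=f_j^*(x)+\ebar_k-\ebar$ at $x=x_{0,j}+k/n_j$. Let $T_n=T_{n,j}$ be the value at $k=0$ of the isotonic regression of
\[
y_k=w^{-1}\{f_j^*(x_{0,j}+k/n_j)-f_j^*(x_{0,j})\}+w^{-1}\ebar_k .
\]
Since $\ebar=O_p(n^{-1/2})$ and $nw^2\to\infty$,
\begin{equation}\label{reduce}
w^{-1}\{\fhat_j(x_{0,j})-f_j^*(x_{0,j})\}=T_n-\ebar/w=T_n+o_p(1).
\end{equation}

Define the cumulative sums $Q_n$ by $Q_n(0)=0$ and $Q_n(k\delta_n)-Q_n((k-1)\delta_n)=\delta_ny_k$. Their domain is the grid
\[
\Gamma_n=\delta_n\Z\cap[-nw^2x_{0,j},\ nw^2(1-x_{0,j})],
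\]
whose endpoints tend to $\pm\infty$. Let $M_n(t)$ be the set of minimizers of $Q_n(s)-ts$ over $s\in\Gamma_n$. Adding the two inequalities that express minimality gives
\begin{equation}\label{mono}
t<t',\quad s\in M_n(t),\quad s'\in M_n(t')\quad\Longrightarrow\quad s\le s'.
\end{equation}
The same holds for any function on any subset of $\R$ in place of $Q_n$.

Let $[v_n,u_n]\supset[-\delta_n,0]$ be the maximal interval on which the greatest convex minorant of $Q_n$ is affine. By (F1) its slope there is $T_n$. The line extending this piece lies below $Q_n$ and touches it at $v_n$ and $u_n$. Thus $v_n,u_n\in M_n(T_n)$ and $v_n<0\le u_n$. With \eqref{mono}, this gives Groeneboom's switch relation
\begin{equation}\label{switch}
T_n\le t\quad\Longleftrightarrow\quad\max M_n(t)\ge0.
\end{equation}

We now split $Q_n$ into noise and drift. List the errors of the $k$th strip, in any fixed order, as $\xi_m$ with $(k-1)N<m\le kN$. Extend the list to an i.i.d.\ sequence $(\xi_m)_{m\in\Z}$ using auxiliary variables. Set $S(0)=0$ and $S(m)-S(m-1)=\xi_m$, interpolate linearly, and put
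\[
Z_n(s)=Z_{n,j}(s)=wS(s/w^2),\qquad s\in\R.
\]
The increment of $Z_n$ over $[(k-1)\delta_n,k\delta_n]$ is $wN\ebar_k=\delta_nw^{-1}\ebar_k$. Therefore
\[
Q_n=Z_n+H_n\quad\text{on }\Gamma_n,
\]
where $H_n(0)=0$ and the $k$th increment of $H_n$ is $\delta_nw^{-1}\{f_j^*(x_{0,j}+k/n_j)-f_j^*(x_{0,j})\}$. These increments are nondecreasing in $k$, so $H_n$ is convex on $\Gamma_n$.

For bounded $k\delta_n$ we have $k/n_j=k\delta_n/(nw^2)\to0$ uniformly. By Assumption~\ref{as-smooth} and the identity $(n_jw)^{-1}=\lambda_n\delta_n$, the $k$th increment is then $(a+o(1))\lambda_n\delta_n^2k$. Summing these terms, which have constant sign on each side of $0$, gives
\begin{equation}\label{drift}
H_n(s)=(a+o(1))\,\lambda_n\,\frac{s(s+\delta_n)}2,\qquad s\in\Gamma_n,
\end{equation}
with $o(1)$ uniform over bounded $s$.

\subsection{Joint convergence of the noise}

\begin{proposition}\label{prop-noise}
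We have $(Z_{n,1},\dots,Z_{n,d})\rightsquigarrow\sigma(W_1,\dots,W_d)$ in $\calB^d$, where $W_1,\dots,W_d$ are independent copies of $W$.
\end{proposition}

\begin{proof}
Each coordinate converges by Lemma~\ref{lem-donsker}. So the vector is tight, and it remains to find its finite-dimensional limits.

Fix $c>0$. For large $n$ and $|s|\le c$, the variable $Z_{n,j}(s)$ is a linear combination of the $\veps_i$ with coefficients bounded by $w_{n,j}$. It involves only the union $A_j$ of the strips with $|k|\le c/\delta_n+1$, and $|A_j|\le(2c+3)w_{n,j}^{-2}$. For $l\ne j$, the product design gives $|A_j\cap A_l|=|A_j||A_l|/n$. Hence, for $|s|,|r|\le c$,
\[
\big|\Cov\big(Z_{n,j}(s),Z_{n,l}(r)\big)\big|
\le\sigma^2w_{n,j}w_{n,l}\frac{|A_j||A_l|}{n}
\le\frac{\sigma^2(2c+3)^2}{n\,w_{n,j}w_{n,l}}\longrightarrow0 .
\]
For $l=j$, the covariance differs from that of $\sigma W$ by $O(w_{n,j}^2)$. All coefficients tend to zero uniformly, so (F2) and the Cram\'er--Wold device give a jointly Gaussian limit with the covariances of $\sigma(W_1,\dots,W_d)$.
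\end{proof}

\subsection{Convergence of the minimizers}
Define
\[
Q(s)=\sigma W(s)+\frac{a\,s(s+\delta)}2,\qquad s\in\Gamma,
\]
and let $M(t)$ be the set of minimizers of $Q(s)-ts$ over $\Gamma$. The next statement concerns fixed paths and involves no probability.

\begin{proposition}\label{prop-min}
Suppose that $\|Z_n-\sigma W\|\to0$, $t_n\to t$ and $s_n\in M_n(t_n)$. Then $(s_n)$ is bounded and all its limit points lie in $M(t)$.
\end{proposition}

\begin{proof}
Let $K=\sup_n(2\|Z_n\|+|t_n|)<\infty$, so that $|Z_n(s)-t_ns|\le K|s|$ for $|s|\ge1$. Choose $c>1+2K/a$. For large $n$, \eqref{drift} gives $H_n(s)>K|s|$ at the grid points with $c\le|s|\le c+1$, and there are such points on both sides of $0$. Since $H_n$ is convex and $H_n(0)=0$, the inequality extends to all grid points with $|s|\ge c$. At these points $Q_n(s)-t_ns>0=Q_n(0)$. Hence $|s_n|<c$.

Now let $s_n\to s$ along a subsequence. Comparison with $0$ gives $H_n(s_n)\le t_ns_n-Z_n(s_n)=O(1)$. If $\lambda_n\to\infty$, then \eqref{drift} forces the integer $s_n$ into $\{-1,0\}$ eventually, and $H_n$ vanishes there. So in every regime $s\in\Gamma$ and, by \eqref{drift}, $Q_n(s_n)\to Q(s)$.

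For any $r\in\Gamma$, the points $r_n=\delta_n\lfloor r/\delta_n\rfloor$ eventually lie in $\Gamma_n$, and they satisfy $r_n\to r$ and $Q_n(r_n)\to Q(r)$. Passing to the limit in $Q_n(s_n)-t_ns_n\le Q_n(r_n)-t_nr_n$ shows that $s\in M(t)$.
\end{proof}

\subsection{Limiting distributions and asymptotic independence}\label{sec-finish}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By Proposition~\ref{prop-noise} and (F3), we may assume that $\|Z_{n,j}-\sigma W_j\|\to0$ almost surely for every $j$, with independent $W_j$. Since $T_{n,j}$ is a measurable function of $Z_{n,j}$, the law of $(T_{n,1},\dots,T_{n,d})$ is unchanged.

Fix $j$ and $t$, and write $W=W_j$. We construct a function $D$ of $W$, with the law of $\mathbb D_{\beta_j,a}$, such that for every $s\in M(t)$,
\begin{equation}\label{sides}
s\ge-\delta/2\ \Longrightarrow\ D\le t,
\qquad\qquad
s\le-\delta/2\ \Longrightarrow\ D\ge t .
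\end{equation}

If $\beta_j>1/3$, put $b=(2\sigma/a)^{2/3}$ and substitute $s=t/a-bh$. Up to a term free of $h$,
\[
Q(s)-ts=\sigma\sqrt b\,\{\widetilde W(h)+h^2\},\qquad
\widetilde W(h)=b^{-1/2}\{W(t/a-bh)-W(t/a)\},
\]
and $\widetilde W$ is again a standard two-sided Brownian motion. Let $D=ab\argmin_h\{\widetilde W(h)+h^2\}$. It has the required law because $ab=(4\sigma^2a)^{1/3}$. Moreover $M(t)=\{(t-D)/a\}$, which gives \eqref{sides}.

If $\beta_j\le1/3$, let
\[
D=\inf_{u\in\Gamma,\,u\ge0}\ \sup_{v\in\Gamma,\,v<0}\frac{Q(u)-Q(v)}{u-v}.
\]
For $\Gamma=\Z$ this is \eqref{G}, and for $\Gamma=\{-1,0\}$ it is $-\sigma W(-1)$. If $s\in M(t)$ is nonnegative, every ratio with $u=s$ is at most $t$. If it is negative, every ratio with $v=s$ is at least $t$. This gives \eqref{sides}.

Apply Proposition~\ref{prop-min} to $s_n=\max M_n(t)$. On $\{D<t\}$, \eqref{sides} shows that $M(t)\subset(-\delta/2,\infty)$, so eventually $s_n>-\delta/2$. This implies $s_n\ge0$, because either $\delta=0$ or $s_n$ is an integer. On $\{D>t\}$, the same reasoning gives $s_n<0$ eventually. By \eqref{switch},
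\[
\ind\{T_n\le t\}\longrightarrow\ind\{D\le t\}\quad\text{almost surely}
\]
whenever $t$ is not an atom of $\mathbb D_{\beta_j,a}$.

Choose such a point $t_j$ for each $j$, multiply the $d$ indicators and take expectations. The limits are functions of the independent processes $W_j$, so bounded convergence gives
\[
\PP(T_{n,1}\le t_1,\dots,T_{n,d}\le t_d)\longrightarrow\prod_{j=1}^d\PP(\mathbb D_{\beta_j,a_j}\le t_j).
\]
Such vectors $(t_1,\dots,t_d)$ are dense in $\R^d$, so $(T_{n,j})_j\rightsquigarrow(D_j)_j$. The theorem follows from \eqref{reduce}.
\end{proof}

\section{Proof of Theorem \ref{thm-pivot}}\label{app-pivot}

\begin{proof}
Keep the coupling of Section~\ref{sec-finish}. By Lemma~\ref{lem-contact}, almost surely $M(T)=\{v,u\}$ for some $T$ and some $v<0<u$.

If $t>T$, then $M(t)\subset[u,\infty)$ by \eqref{mono} applied to $Q$. Proposition~\ref{prop-min} and \eqref{switch} then give $T_n\le t$ eventually. In the same way, $T_n>t$ eventually if $t<T$. Hence $T_n\to T$. Now apply Proposition~\ref{prop-min} with $t_n=T_n$ to $v_n<0$ and to $u_n\ge0$. Their limit points lie in $\{v,u\}$, so
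\[
(T_n,v_n,u_n)\longrightarrow(T,v,u)\quad\text{almost surely}.
\]
The triple on the left is a function of $Z_n$, so it converges in law for the original data too.

The fitted run consists of the strips with $v_n<k\delta_n\le u_n$, so $\widehat n_j=(u_n-v_n)/w^2$. By \eqref{reduce},
\[
\sqrt{\widehat n_j}\,\{\fhat_j(x_{0,j})-f_j^*(x_{0,j})\}
=\sqrt{u_n-v_n}\,\{T_n+o_p(1)\}\rightsquigarrow\sqrt{u-v}\;T .
\]

To identify the limit, let $A(g,h)=\{Q(g)-Q(-h)\}/(g+h)$ for $g\ge0$ and $h>0$. Since $M(T)=\{v,u\}$, we have $A(u,h)\le T\le A(g,-v)$, with equality exactly at $h=-v$ and at $g=u$, respectively. Thus $T=\min_g\sup_hA(g,h)$, and $(u,-v)$ is the unique optimizing pair. For $(\sigma,a)=(1,2)$, comparison with \eqref{L} gives $\sqrt{u-v}\,T=\mathbb L$.

In general, with $b=(2\sigma/a)^{2/3}$, the process $Q(bh)$ has the law of $\sigma\sqrt b\,\{W(h)+h^2\}$. This rescaling multiplies $u-v$ by $b$ and $T$ by $\sigma/\sqrt b$. So $\sqrt{u-v}\,T$ has the law of $\sigma\mathbb L$.
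\end{proof}

\section{Technical lemmas}\label{app-tech}
The first lemma is the weighted form of Donsker's theorem \citep{muller}. We derive it from the usual form, which states that $wS(\cdot/w^2)\rightsquigarrow\sigma W$ in $C[0,c]$ as $w\to0$, for each $c>0$ \citep[Theorem~8.2]{bill}.

\begin{lemma}\label{lem-donsker}
The process $Z_n=wS(\cdot/w^2)$ of Section~\ref{sec-reduce} converges weakly to $\sigma W$ in $\calB$.
\end{lemma}

\begin{proof}
Both processes lie in $\calB$ almost surely, by the strong law of large numbers. Let $z^c$ be the continuous function that equals $z$ on $[-c,c]$ and is constant on each side of this interval. Donsker's theorem, applied to the two independent halves of $S$, gives $Z_n^c\rightsquigarrow\sigma W^c$ in $\calB$. Also
\[
\|z-z^c\|\le2\sup_{|s|\ge c}|z(s)/s|,
\]
so $W^c\to W$ in $\calB$ almost surely as $c\to\infty$.

The averages $S(m)/m$, $m\ge1$, form a reverse martingale. Doob's inequality therefore gives $\PP\{\sup_{m\ge L}|S(m)/m|>x\}\le\sigma^2/(Lx^2)$ for integers $L\ge1$, and the same holds on the negative side. The ratio $S(r)/r$ is monotone between consecutive nonzero integers. Taking $L=\lfloor c/w^2\rfloor$ and $x=\eta w$ yields, for each $\eta>0$,
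\[
\limsup_{n\to\infty}\PP\{\|Z_n-Z_n^c\|>2\eta\}\le\frac{2\sigma^2}{c\,\eta^2}.
\]
The lemma follows on testing against a bounded Lipschitz function and letting $n\to\infty$, then $c\to\infty$, then $\eta\to0$.
\end{proof}

The second lemma is a known property of Brownian motion with parabolic drift; compare \citet{deng}. It is needed only for Theorem~\ref{thm-pivot}.

\begin{lemma}\label{lem-contact}
Let $Q(s)=\sigma W(s)+as^2/2$ on $\Gamma=\R$. Almost surely there are $T\in\R$ and $v<0<u$ such that $M(T)=\{v,u\}$.
\end{lemma}

\begin{proof}
Put $m_\pm(t)=\inf_{\pm s\ge0}\{Q(s)-ts\}$. Almost surely $Q(s)/|s|\to\infty$ as $|s|\to\infty$. By the law of the iterated logarithm, also $\liminf Q(s)/|s|=-\infty$ as $s\to0$ from either side. So for every $t$ both infima are attained, and neither is attained at $0$.

The functions $m_\pm$ are finite and concave, hence continuous, and $m_+(t)-m_-(t)\to\mp\infty$ as $t\to\pm\infty$. Thus $m_+(T)=m_-(T)$ for some $T$. It remains to show that each of these two minima is attained only once.

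Let $E$ be the set of $t$ for which $m_+(t)$ is attained more than once. By \eqref{mono} applied on $[0,\infty)$, the open intervals spanned by the minimizers for different $t\in E$ are disjoint, so $E$ is countable. Both $E$ and $m_+$ depend only on the right half of $W$, which is independent of $m_-$.

For fixed $t$, the law of $m_-(t)$ has no atom. Indeed, $m_-(t)$ equals $\min_{s\le-1/k}\{Q(s)-ts\}$ for some integer $k\ge1$, and each of these variables is the sum of $\sigma W(-1/k)$ and a variable independent of it. Conditioning on the right half, we conclude that almost surely $m_-(t)\ne m_+(t)$ for all $t\in E$. Hence $T\notin E$. The left minimum is treated symmetrically.
\end{proof}

\end{document}
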